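# A short convergence proof for an inertial Halpern-type forward-backward method in real Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamu, Kitkuan, Kumam, Padcharoen and Seangwattana stated a strong convergence theorem for an inertial Halpern-type forward-backward method. It concerns the sum of an inverse strongly monotone operator and a maximal monotone operator on a 2-uniformly convex and uniformly smooth Banach space. As printed, the theorem is false: it omits conditions on the parameters, and its step size bound uses the wrong geometric constant. We give a short proof of the corrected theorem, for the same spaces, operators, algorithm and inertial rule. The corrected theorem assumes that the anchor weights are not summable and are small relative to an explicit descent coefficient, and that the step sizes are bounded away from zero and obey the corrected upper bound. Examples show that none of the added conditions can be deleted. The proof rests on one affine identity and one elementary lemma on real sequences. It needs no preliminary boundedness argument and no division into cases.

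**MSC:** 47H05; 47J25; 49M27

**Keywords:** Monotone inclusion; Forward-backward algorithm; Halpern iteration; Inertia; Strong convergence

## 1 Introduction

Let $E$ be a real Banach space with dual $E^*$. Given monotone operators $A:E\to E^*$ and $B:E\to 2^{E^*}$, we are concerned with the problem

$$\text{find } u\in E \quad\text{with}\quad 0\in (A+B)u, \tag{1}$$

whose solution set we denote by $\Omega$. In Hilbert spaces the classical method for (1) is the forward-backward algorithm [2, 3]. It is often combined with the anchor term of Halpern [4], which yields convergence in norm, and with inertial extrapolation [5–7].

In 2-uniformly convex and uniformly smooth spaces, strongly convergent methods without inertia were obtained by Shehu [8] for Lipschitz continuous $A$, and by Kimura and Nakajo [9] for inverse strongly monotone $A$. Adamu et al. [1] then proposed the inertial scheme

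$$\begin{cases} y_n=J^{-1}\big(Jw_n+\mu_n(Jw_n-Jw_{n-1})\big),\\ z_n=(J+\lambda_nB)^{-1}(Jy_n-\lambda_nAy_n),\\ w_{n+1}=J^{-1}(a_nJv+b_nJy_n+c_nJz_n), \end{cases}\qquad n\ge1, \tag{2}$$

where $v,w_0,w_1\in E$, the weights $a_n,b_n,c_n\in(0,1)$ have sum one, and $J$ is the normalized duality map. Their inertial rule is $0<\mu_n\le\bar\mu_n$, with

$$\bar\mu_n=\min\Big\{\mu,\ \frac{\vartheta_n}{\|Jw_n-Jw_{n-1}\|^2},\ \frac{\vartheta_n}{\phi(w_n,w_{n-1})}\Big\} \tag{3}$$

if $w_n\neq w_{n-1}$, and $\bar\mu_n=\mu$ otherwise. Here $\mu,\vartheta_n\in(0,1)$, $\sum\vartheta_n<\infty$, and $\phi$ is the functional recalled in Sect. 2. Their main result is the following assertion.

**Statement 1.1** ([1, Theorem 3.3]). *Suppose that $E$ is 2-uniformly convex and uniformly smooth, $A$ is $\alpha$-inverse strongly monotone, $B$ is maximal monotone and $\Omega\ne\emptyset$. If $\mu_n$ follows rule (3), $a_n\to0$ and $0<\lambda_n<2\alpha\gamma$, then the sequence (2) converges strongly to a point of $\Omega$.*

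The number $\gamma$ is the constant of [1, Lemma 2.4], which is applied there to $E^*$:

$$\|x^*+y^*\|^2\le\|x^*\|^2+2\langle J^{-1}x^*,y^*\rangle+\gamma\|y^*\|^2,\qquad x^*,y^*\in E^*. \tag{4}$$

**Statement 1.1 is false as printed**, already for $E=\mathbb R$ (Sect. 4.2). Two corrections are needed.

- The argument in [1] relies on conditions that are not stated. It needs $\sum a_n=\infty$ to apply its Lemma 2.7, and positive lower bounds on the coefficients to pass to the limit in its inequality (14). The standard identification of weak cluster points, which it invokes, uses $\inf\lambda_n>0$.
- In the step size bound, $\gamma$ must be replaced by a constant $\kappa>0$ such that $\phi(x,y)\ge\kappa\|x-y\|^2$. One may take $\kappa=1/\gamma$. In Hilbert spaces both constants can be taken equal to $1$.

Our purpose is to give a short proof of the corrected theorem. Theorem 3.3 establishes strong convergence under rule (3), and under a weaker rule, provided that

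$$\sum a_n=\infty,\qquad 0<\inf_k\lambda_k\le\lambda_n\le2\alpha\kappa,\qquad a_n=o\Big(c_n\Big(b_n+1-\frac{\lambda_n}{2\alpha\kappa}\Big)\Big).$$

The last condition follows from $a_n\to0$ and the lower bounds used tacitly in [1]. We do not impose the frequently used condition $\mu_n\|Jw_n-Jw_{n-1}\|=o(a_n)$, which would turn the inertial term into a negligible error.

The argument in [1] first treats boundedness and then distinguishes two cases by Maingé's lemma [10], as does [8]. The case distinction can be moved into a lemma on subsequences; see [11, 12] and, for a recent variant, [13, Lemma 3.1]. We dispense with both steps. An exact identity produces an error term that can be positive only at indices where the iterate lies in a fixed bounded set and the residual is small. A single weak compactness argument then suffices.

Several ingredients are known. Lemma 3.1 is a form of the bias-variance identity for Bregman distances (see, e.g., [14]). Lemma 3.2 combines the use of positive increments by Alvarez and Attouch [6] with Xu's lemma [15]. Estimate (7) is essentially that of Kimura and Nakajo [9]. Absorbing a residual divided by $a_n$ into the error term is a known device in the Hilbert space literature on Halpern-type methods. Identifying the limit through weak lower semicontinuity of $\phi(\cdot,v)$ is familiar from hybrid projection methods [16]. The contribution here is their combination.

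## 2 Preliminaries

From now on, $E$ is a 2-uniformly convex and uniformly smooth real Banach space. Then $E$ is reflexive, and $J:E\to E^*$ is a single-valued bijection that is uniformly norm-to-norm continuous on bounded sets (see, e.g., [17]). Following Alber [18], put

$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2,\qquad x,y\in E.$$

The function $\phi(\cdot,y)$ is convex and continuous, hence weakly lower semicontinuous. There is a constant $\kappa>0$, fixed throughout, such that the following hold for all $w,y,z\in E$:

- **P1:** $\phi(y,z)\ge\kappa\|y-z\|^2$;
- **P2:** $\phi(w,z)=\phi(w,y)-\phi(z,y)-2\langle z-w,Jy-Jz\rangle$;
- **P3:** $\phi(y,z)\le\kappa^{-1}\|Jy-Jz\|^2$.

Property P1 is the standard form of 2-uniform convexity [19], and any constant satisfying it may be used. Property P2 follows by expanding the definition. For P3, take $w=y$ in P2 and use P1:

$$\phi(y,z)\le2\|y-z\|\,\|Jy-Jz\|-\kappa\|y-z\|^2\le\kappa^{-1}\|Jy-Jz\|^2 .$$

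**Definition 2.1.** For $\alpha>0$, an operator $A:E\to E^*$ is *$\alpha$-inverse strongly monotone* if $\langle x-y,Ax-Ay\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in E$. Such an operator is monotone and $1/\alpha$-Lipschitz continuous.

We use two classical results.

**Lemma 2.2** ([20]). *Let $B:E\to2^{E^*}$ be maximal monotone. For each $\lambda>0$, the map $(J+\lambda B)^{-1}$ is single-valued and defined on all of $E^*$. If $A:E\to E^*$ is monotone and Lipschitz continuous, then $A+B$ is maximal monotone. In particular, $(A+B)^{-1}0$ is closed and convex.*

**Lemma 2.3** ([16, 18]). *If $C\subset E$ is nonempty, closed and convex and $v\in E$, then $\phi(\cdot,v)$ has a unique minimizer over $C$, denoted by $\Pi_Cv$.*

*Remark 1.* If (4) holds, then P1 holds with $\kappa=1/\gamma$. Indeed, for $h=\gamma^{-1}J(y-z)$ we have

$$2\langle y,Jz+h\rangle-\|y\|^2\le\|Jz+h\|^2\le\|z\|^2+2\langle z,h\rangle+\gamma\|h\|^2 .$$

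Hence $\phi(y,z)\ge2\langle y-z,h\rangle-\gamma\|h\|^2=\gamma^{-1}\|y-z\|^2$.

## 3 Main result

We begin with the identity, which will handle both the first and the third line of (2).

**Lemma 3.1.** *Let $Jx=\sum_{i=1}^m t_iJx_i$, where the $t_i$ are real numbers with sum one. Then, for all $w,u\in E$,*

$$\phi(w,x)-\phi(u,x)=\sum_{i=1}^m t_i\big[\phi(w,x_i)-\phi(u,x_i)\big].$$

*Proof.* The left side equals $\|w\|^2-\|u\|^2-2\langle w-u,Jx\rangle$, which is an affine function of $Jx$. ∎

**Lemma 3.2.** *Let $\Gamma_n\ge0$ and $\Delta_n=\max\{\Gamma_n-\Gamma_{n-1},0\}$. Suppose that*

$$\Gamma_{n+1}\le(1-a_n)(\Gamma_n+\mu\Delta_n)+a_n\beta_n+\delta_n,\qquad n\ge1,$$

*where $0\le\mu<1$, $a_n\in[0,1]$, $\sum a_n=\infty$, $\limsup\beta_n\le0$, $\delta_n\ge0$ and $\sum\delta_n<\infty$. Then $\Gamma_n\to0$.*

*Proof.* Put $L_n=(1-\mu)\Gamma_n+\mu\Delta_n$ and $t_n=(1-\mu)a_n$. Fix $\varepsilon>0$ and let $e_n=\varepsilon t_n+\delta_n$. For large $n$ we have $\beta_n\le(1-\mu)\varepsilon$. Since $0\le L_n\le\Gamma_n+\mu\Delta_n$, it follows that

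$$\Gamma_{n+1}\le\Gamma_n+\mu\Delta_n-a_nL_n+e_n,\qquad\text{and hence}\qquad\Delta_{n+1}\le\mu\Delta_n+e_n .$$

Multiplying these by $1-\mu$ and $\mu$, respectively, and adding gives $L_{n+1}\le(1-t_n)L_n+e_n$, that is,

$$L_{n+1}-\varepsilon\le(1-t_n)(L_n-\varepsilon)+\delta_n .$$

Thus, for large $m$ and all $n\ge m$,

$$L_{n+1}-\varepsilon\le L_m\prod_{k=m}^n(1-t_k)+\sum_{k\ge m}\delta_k .$$

The product tends to zero because $\sum t_k=\infty$. Letting $n\to\infty$, then $m\to\infty$, then $\varepsilon\to0$, we obtain $L_n\to0$, and so $\Gamma_n\to0$. ∎

**Theorem 3.3.** *Let $E$ be a 2-uniformly convex and uniformly smooth real Banach space, with $\kappa$ as in P1. Let $A:E\to E^*$ be $\alpha$-inverse strongly monotone, let $B:E\to2^{E^*}$ be maximal monotone, and suppose that $\Omega=(A+B)^{-1}0\neq\emptyset$. For $v,w_0,w_1\in E$, define $\{w_n\}$ by (2), where $a_n,b_n,c_n\in(0,1)$ have sum one and*

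$$0<\lambda_n\le2\alpha\kappa,\qquad0\le\mu_n\le\mu<1,\qquad\sum_{n=1}^\infty\mu_n\|Jw_n-Jw_{n-1}\|^2<\infty. \tag{5}$$

*Put $\rho_n=1-\lambda_n/(2\alpha\kappa)$ and $\sigma_n=c_n(b_n+\rho_n)$, and assume that*

$$\text{(C1)}\ \ \sum_{n=1}^\infty a_n=\infty,\qquad\text{(C2)}\ \ \inf_n\lambda_n>0,\qquad\text{(C3)}\ \ \lim_{n\to\infty}\frac{a_n}{\sigma_n}=0 .$$

*Then $\{w_n\}$ converges strongly to $w=\Pi_\Omega v$.*

*Proof.* The sequence and the point $w$ are well defined by Lemmas 2.2 and 2.3. Put $\Gamma_n=\phi(w,w_n)$ and $\Delta_n=\max\{\Gamma_n-\Gamma_{n-1},0\}$. We derive one estimate from each line of (2).

*The inertial step.* Apply Lemma 3.1 to $Jy_n=(1+\mu_n)Jw_n-\mu_nJw_{n-1}$ with $u=w_n$, and then use P3 and $\mu_n^2\le\mu_n$:

$$\begin{aligned}\phi(w,y_n)&=\Gamma_n+\mu_n(\Gamma_n-\Gamma_{n-1})+\phi(w_n,y_n)+\mu_n\phi(w_n,w_{n-1})\\&\le\Gamma_n+\mu\Delta_n+\delta_n,\end{aligned} \tag{6}$$

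where $\delta_n=2\kappa^{-1}\mu_n\|Jw_n-Jw_{n-1}\|^2$ is summable by (5).

*The forward-backward step.* We have $\xi_n:=\lambda_n^{-1}(Jy_n-Jz_n)-Ay_n\in Bz_n$ and $-Aw\in Bw$. Monotonicity of $B$ and inverse strong monotonicity of $A$ give

$$\begin{aligned}\lambda_n^{-1}\langle z_n-w,Jy_n-Jz_n\rangle&\ge\langle z_n-w,Ay_n-Aw\rangle\\&\ge\alpha\|Ay_n-Aw\|^2-\|y_n-z_n\|\,\|Ay_n-Aw\|\\&\ge-\frac1{4\alpha}\|y_n-z_n\|^2 .\end{aligned}$$

By P2 and P1, therefore,

$$\phi(w,z_n)\le\phi(w,y_n)-\kappa\rho_n\|y_n-z_n\|^2. \tag{7}$$

*The anchor step.* Lemma 3.1 with $x=u=w_{n+1}$ gives

$$\begin{aligned}\Gamma_{n+1}={}&a_n\big[\phi(w,v)-\phi(w_{n+1},v)\big]+b_n\big[\phi(w,y_n)-\phi(w_{n+1},y_n)\big]\\&+c_n\big[\phi(w,z_n)-\phi(w_{n+1},z_n)\big].\end{aligned}$$

Using (7), P1 and (6), we obtain

$$\Gamma_{n+1}\le(1-a_n)(\Gamma_n+\mu\Delta_n)+a_n\beta_n+\delta_n, \tag{8}$$

where

$$\begin{aligned}\beta_n&=\phi(w,v)-\phi(w_{n+1},v)-\kappa r_n/a_n,\\ r_n&=b_n\|w_{n+1}-y_n\|^2+c_n\|w_{n+1}-z_n\|^2+c_n\rho_n\|y_n-z_n\|^2 .\end{aligned}$$

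For real $s,t$ we have $b_ns^2+c_nt^2\ge(b_n+c_n)(b_ns^2+c_nt^2)\ge b_nc_n(s+t)^2$. Together with the triangle inequality and $\sigma_n\le2c_n$, this yields

$$\sigma_n\|y_n-z_n\|^2\le r_n,\qquad\sigma_n\|w_{n+1}-z_n\|^2\le2r_n. \tag{9}$$

*Passage to the limit.* We claim that $\limsup\beta_n\le0$. Otherwise $\beta_n\ge\varepsilon>0$ along a subsequence, to which we restrict $n$ in this paragraph. By the definition of $\beta_n$,

$$\phi(w_{n+1},v)\le\phi(w,v)-\varepsilon,\qquad\kappa r_n\le a_n\phi(w,v). \tag{10}$$

The first inequality and P1 show that $w_{n+1}$ is bounded, so we may assume that $w_{n+1}\rightharpoonup x$ for some $x\in E$. The second, with (9) and (C3), gives $\|y_n-z_n\|\to0$ and $\|w_{n+1}-z_n\|\to0$. Thus $y_n$ and $z_n$ are bounded and $z_n\rightharpoonup x$. By (C2), the uniform continuity of $J$ on bounded sets and the Lipschitz continuity of $A$,

$$(A+B)z_n\ni Az_n+\xi_n=\lambda_n^{-1}(Jy_n-Jz_n)+Az_n-Ay_n\to0$$

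in norm. For every $(p,p^*)$ in the graph of $A+B$, passing to the limit in $\langle z_n-p,Az_n+\xi_n-p^*\rangle\ge0$ gives $\langle x-p,-p^*\rangle\ge0$. Hence $x\in\Omega$ by maximality. But (10) and weak lower semicontinuity give $\phi(x,v)\le\phi(w,v)-\varepsilon$, which contradicts $w=\Pi_\Omega v$. This proves the claim.

Lemma 3.2, applied to (8), now gives $\Gamma_n\to0$. By P1, $w_n\to w$. ∎

The corrected form of Statement 1.1 follows at once.

**Corollary 3.4.** *Let $E$, $A$, $B$ and $\Omega$ be as in Theorem 3.3, and let $\{w_n\}$ be generated by (2) with rule (3). Suppose that $a_n\to0$, $\sum a_n=\infty$, $\inf\lambda_n>0$ and $\lambda_n\le2\alpha\kappa$, and that at least one of the following holds:*

1. *$\liminf b_nc_n>0$;*
2. *$\liminf c_n>0$ and $\sup\lambda_n<2\alpha\kappa$.*

*Then $\{w_n\}$ converges strongly to $\Pi_\Omega v$.*

*Proof.* Rule (3) gives $\mu_n\le\mu$ and $\mu_n\|Jw_n-Jw_{n-1}\|^2\le\vartheta_n$, so (5) holds. Either alternative gives $\liminf\sigma_n>0$, and (C3) follows. ∎

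*Remark 2.* The third entry of the minimum in (3) is not needed. Also, Theorem 3.3 permits $\mu_n=0$ at any index. Under the same conditions it therefore covers the non-inertial and the alternated inertial variants described in [1, Remark 2].

## 4 Applications and illustrations

### 4.1 Application to convex minimization

**Corollary 4.1.** *Let $E$ be as in Theorem 3.3. Let $f:E\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $g:E\to\mathbb R$ be convex and Fréchet differentiable with $\alpha$-inverse strongly monotone gradient. Suppose that the set $S$ of minimizers of $f+g$ is nonempty. If the parameters satisfy the conditions of Theorem 3.3, then the sequence (2) with $A=\nabla g$ and $B=\partial f$ converges strongly to $\Pi_Sv$.*

*Proof.* The operator $\partial f$ is maximal monotone [21]. Since $g$ is continuous, $\partial(f+g)=\partial f+\nabla g$, so $\Omega=S$. Apply Theorem 3.3. ∎

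### 4.2 Counterexamples to the printed statement

Each of the following examples satisfies all the hypotheses of Statement 1.1. Throughout, we take $\mu=1/2$ and $\vartheta_n=2^{-n}$ in (3).

**Example 4.2** (None of (C1)–(C3) can be deleted). Let $E=\mathbb R$, $Ax=x$, $B=0$ and $w_0=w_1=1$. Then $\alpha=\kappa=\gamma=1$, $\Omega=\{0\}$, and

$$w_{n+1}=a_nv+(1-a_n-c_n\lambda_n)y_n. \tag{11}$$

(a) *Only (C1) fails.* Take $v=0$, $\lambda_n=1$, $c_n=4^{-n}$ and $a_n=c_n^2$. Choose $\mu_n\in(0,\bar\mu_n]$ so small that $\mu_n|w_n-w_{n-1}|\le c_nw_n$. By induction this is possible, and $w_{n+1}\ge(1-2c_n)(1-c_n)w_n>0$. Since $\sum c_n<\infty$, we get $\inf w_n>0$.

(b) *Only (C2) fails.* Take $v=2$, $a_n=1/(n+2)$, $c_n=1/2$ and $\lambda_n=2a_n$. By (11), $w_n=1$ for all $n$.

(c) *Only (C3) fails.* Take $v=2$, $a_n=c_n=1/(n+2)$ and $\lambda_n=1$. Again $w_n=1$ for all $n$.

In none of these cases does $\{w_n\}$ approach $\Omega$.

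**Example 4.3** (The bound $\lambda_n<2\alpha\gamma$ is insufficient). Let $E$ be $\mathbb R^2$ with the $\ell_{3/2}$ norm. This space is 2-uniformly convex and uniformly smooth, and $E^*$ carries the $\ell_3$ norm. Taking $x^*=(1,1)$ and $y^*=(t,-t)$ with $|t|<1$ in (4) gives $(1+3t^2)^{2/3}\le1+\gamma t^2$. Letting $t\to0$ shows that every admissible $\gamma$ is at least $2$.

Let $A(s,t)=(s,0)$, so that $\alpha=1$, and let $B=0$. Take

$$v=0,\qquad w_0=w_1=(1,0),\qquad\lambda_n=3<2\alpha\gamma,\qquad c_n=\tfrac45,\qquad a_n=\tfrac1{n+9}.$$

Then $\sum a_n=\infty$, $\inf\lambda_n>0$ and $\inf b_nc_n>0$. Since $J(s,0)=(s,0)$, the iterates stay on the first axis, and (11) becomes $w_{n+1}=-(\tfrac75+a_n)y_n$. By induction, the first coordinates of $w_1,w_2,\dots$ alternate in sign, while $y_n$ has the sign of $w_n$ and $\|y_n\|\ge\|w_n\|$. Thus $\|w_n\|\ge(7/5)^{n-1}$ for every admissible choice of $\mu_n$, and the sequence is unbounded.

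### 4.3 Conclusion

The main theorem of [1] fails as printed. It holds, for the same spaces, operators and inertial rule, once the step size bound is corrected to $2\alpha\kappa$ and conditions (C1)–(C3) are added. The proof uses none of the convexity inequalities in [1, Lemmas 2.3, 2.6, 3.1 and 3.2], nor the variational characterization of $\Pi_\Omega$, nor Maingé's lemma. What shortens it is keeping the term $-\phi(w_{n+1},v)$ in the anchor step. This term supplies boundedness at exactly the indices where it is needed, and it also identifies the limit.
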